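# Corrections and Universality: A Converse for Matrix Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive matrix exponentiated gradient algorithm of Steinhardt & Liang (2014) charges its second-order regret to the comparator by adding a correction to each update. We ask whether another algorithm, or another correction, could charge less. For algorithms, the answer is no. Given any rotation-invariant family of convex second-order penalties, the least additive term that any learner can guarantee in dimension $n$ is $(c+o(1))\log n$. The constant $c$ has a one-round formula in terms of quantum relative entropy, and corrected matrix exponentiated gradient attains it. For corrections, the answer is yes. We describe all valid corrections and show that, in a chosen direction, the usual square can be beaten by a logarithmic factor and no more. Consequently, in the best known variance bound for rectangular matrices, the maximum of the row and column variances can be replaced by their logarithmic mean, and this is optimal.

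## 1. Introduction

Matrix exponentiated gradient plays a density matrix $W_t\propto\exp(B_t)$ against symmetric $n\times n$ losses $Z_t$ (Tsuda et al., 2005; Arora & Kale, 2007). Steinhardt & Liang (2014) showed that the corrected update $B_{t+1}=B_t-\eta Z_t-\eta A_t$ moves the second-order term of the regret from the learner to the comparator $U$:

$$\mathrm{Regret}(U)\le\frac{\log n}{\eta}+\sum_{t=1}^T\operatorname{tr}(UA_t).\tag{1}$$

Their Corollary 3.2 gives a one-step condition on $A_t$ that suffices for (1), and they verify it for $A_t=\eta Z_t^2$. Adding hints turns this into their variance and path-length bounds.

They introduced corrections to bring one algorithm, the $(1-\eta z)$ update of Cesa-Bianchi et al. (2007), back within mirror descent. Might the next algorithm escape the corrected framework too? In other words, *is the one-step condition necessary?*

We show that it is, including the leading constant. Suppose each loss $Z$ comes with a convex penalty $v$, and we want the bound $\mathrm{Regret}(U)\le R_n+\sum_tv_t(U)$. Under assumptions stated in Section 3, the smallest $R_n$ achievable by any algorithm satisfies

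$$\lim_{n\to\infty}\frac{R_n}{\log n}=\sup_{(Z,v)}\ \sup_{\rho\ne\sigma}\ \frac{\big[\operatorname{tr}((\sigma-\rho)Z)-v(\rho)\big]_+}{D(\rho\|\sigma)}.\tag{2}$$

Here $\rho,\sigma$ are positive definite and $D$ is the quantum relative entropy. The numerator is the penalized regret of playing $\sigma$ against $\rho$ for a single round. Corrected matrix exponentiated gradient attains (2), using linear corrections even when $v$ is nonlinear.

It remains to choose the correction. For vectors there is a smallest one, and it gives exactly the $(1-\eta z)$ update. For matrices there are many others, which do not commute with the loss and which the usual Golden–Thompson argument misses. We find all of them. For $d_1\times d_2$ losses with row and column variances $\alpha$ and $\beta$, one of them gives the improvement

$$\sqrt{\max(\alpha,\beta)\log(d_1+d_2)}\quad\longrightarrow\quad\sqrt{\frac{\alpha-\beta}{\log\alpha-\log\beta}\,\log(d_1+d_2)}.\tag{3}$$

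The dimensional factor thus disappears once the two variances differ by a power of the dimension.

Our contributions are:

- A converse showing that corrected matrix exponentiated gradient is optimal among all algorithms, for every second-order family of convex penalties (Section 3).
- A description of all valid corrections, and a sharp criterion for moving the local norm to the comparator (Section 4).
- The bound (3), with a matching lower bound (Section 5).

**Related work.** The closest precedent is Vovk (1998), who proved that the constants of the Aggregating Algorithm cannot be improved as the number of experts grows. His experts are scalar, and his proof uses large deviations for independent random experts. Eigenvectors cannot be treated as independent experts, since a noncommuting loss couples them in a way that depends on their eigenvalue gaps.

Srebro et al. (2011) show that mirror descent is nearly optimal for worst-case regret, with a regularizer built for each problem. Foster et al. (2015; 2018) study achievable adaptive bounds through martingale inequalities and Burkholder functions. Their setting is much broader than ours, but the potential must be found anew for each bound. We show that one explicit potential serves for every bound in our class, with no loss in the leading constant.

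Chen et al. (2021) use corrections to tune step sizes, and Gong et al. (2025) adapt the $\log n$ term of matrix multiplicative weights to the comparator. Both are complementary to this work. The left side of (3) is due to Foster et al. (2018), following Hazan et al. (2012), and is the best bound in terms of $\alpha$, $\beta$ and the dimension that we know of.

## 2. Two Ways to Correct

All matrices are real, and $\|\cdot\|$ is the operator norm. A density matrix is positive semidefinite with trace one. In round $t$ the learner plays a density matrix $W_t$ and then sees a symmetric matrix $Z_t$. For a density matrix $U$,

$$\mathrm{Regret}(U)\overset{\text{def}}{=}\sum_{t=1}^T\operatorname{tr}\big((W_t-U)Z_t\big).$$

For positive definite $\rho,\sigma$ of any trace, let $D(\rho\|\sigma)=\operatorname{tr}(\rho\log\rho-\rho\log\sigma-\rho+\sigma)$. Appendix A lists the standard facts that we use.

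Call a pair $(Z,A)$ of symmetric matrices *$\eta$-admissible* if

$$\operatorname{tr}\exp(\log\sigma-\eta Z-\eta A)\le\operatorname{tr}\big(\sigma(I-\eta Z)\big)\quad\text{for all }\sigma\succ0.\tag{4}$$

By the Gibbs principle (15), this is equivalent to

$$\operatorname{tr}((\sigma-\rho)Z)-\operatorname{tr}(\rho A)\le D(\rho\|\sigma)/\eta\quad\text{for all }\rho,\sigma\succ0.\tag{5}$$

Condition (4) is the one-step condition of Steinhardt & Liang for the unnormalized von Neumann entropy, imposed at every state. We absorb one factor of $\eta$ into their correction. For completeness we recall their algorithm and its guarantee.

> **Algorithm 1** Corrected Matrix Exponentiated Gradient
>
> Given: step size $\eta$, corrections $A_t$, hints $M_t$ (possibly zero)
> Initialize $B_1=0$
> **for** $t=1$ **to** $T$ **do**
> &emsp;Play $W_t\propto\exp(B_t-\eta M_t)$ and observe $Z_t$
> &emsp;Set $B_{t+1}=B_t-\eta Z_t-\eta A_t$
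> **end for**

**Proposition 2.1** (Steinhardt & Liang, 2014). *If every $(Z_t-M_t,A_t)$ is $\eta$-admissible, then Algorithm 1 satisfies (1).*

*Proof.* Let $\psi^*(B)=\log\operatorname{tr}e^B$. Using (4) at $\sigma=W_t$, and then convexity of $\psi^*$,

$$\psi^*(B_{t+1})\le\psi^*(B_t-\eta M_t)-\eta\operatorname{tr}(W_t(Z_t-M_t))\le\psi^*(B_t)-\eta\operatorname{tr}(W_tZ_t).$$

Sum over $t$, and use $\psi^*(0)=\log n$ and $\psi^*(B_{T+1})\ge\operatorname{tr}(UB_{T+1})$. □

**Commuting corrections.** Among corrections that commute with the loss, there is a smallest one.

**Proposition 2.2.** *If $AZ=ZA$, then $(Z,A)$ is $\eta$-admissible if and only if $\eta Z\prec I$ and $\eta A\succeq-\log(I-\eta Z)-\eta Z$.*

*Proof.* The stated condition is $e^{-\eta(Z+A)}\preceq I-\eta Z$, which implies (4) by Golden–Thompson. Conversely, apply (4) to matrices $\sigma$ that are diagonal in a common eigenbasis. □

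Equality gives the $(1-\eta z)$ update. The square $A=\eta Z^2$ is an upper approximation to this correction when $\eta\|Z\|\le\frac12$.

**A noncommuting correction.** Write $Z=Y+Y^\top$, where $Y$ need not be symmetric. We can charge the rows and columns of $Y$ at different rates. The exchange rate is the *logarithmic mean*

$$\Lambda(\alpha,\beta)\overset{\text{def}}{=}\int_0^1\alpha^s\beta^{1-s}\,ds=\frac{\alpha-\beta}{\log\alpha-\log\beta}.$$

**Proposition 2.3.** *Let $\alpha,\beta>0$ and suppose $16\eta^2\Lambda(\alpha,\beta)\|Y\|^2\le\min(\alpha,\beta)$. Then $(Y+Y^\top,A)$ is $\eta$-admissible for*

$$A=8\eta\,\Lambda(\alpha,\beta)\left(\frac{YY^\top}{\alpha}+\frac{Y^\top Y}{\beta}\right).\tag{6}$$

The proof is in Appendix B. To compare the two corrections, take $Y=\epsilon e_1e_2^\top$ with $\epsilon$ small. The square charges $\eta\epsilon^2$ to both coordinates. For $\alpha>\beta$, correction (6) charges at most $8\eta\epsilon^2/\log(\alpha/\beta)$ to the first, and more to the second.

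This discount is expensive: saving a factor $x$ on one coordinate costs a factor $e^{\Theta(x)}$ on the other. One might expect an algorithm not built on the exponential to get a better rate. The next two sections show that none does.

## 3. The Price of a Regret Bound

**Setup.** A *move* is a pair $(Z,v)$, where $Z$ is a symmetric $k\times k$ matrix and $v$ is a real-valued convex function on symmetric $k\times k$ matrices with $v(0)=0$. Examples of penalties are $\operatorname{tr}(\rho A)$, $|\operatorname{tr}(\rho Z)|$, $(\operatorname{tr}\rho Z)^2$, and sums or maxima of these. We write $(Z,A)$ for the move with penalty $\operatorname{tr}(\rho A)$.

A *rule* $\mathcal A$ is any set of moves, of any sizes. It defines a game in each dimension $n$. After the learner plays $W_t$, the adversary chooses a move of size $k\le n$ and an $n\times k$ isometry $V_t$. The loss and penalty of the round are

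$$Z_t=V_tZV_t^\top,\qquad v_t(U)=v(V_t^\top UV_t).$$

Thus a rule, like the bound of Steinhardt & Liang, is unaffected by rotations and by unused coordinates. Let $R_n(\mathcal A)$ be the infimum of those $R$ for which some learner guarantees

$$\mathrm{Regret}(U)\le R+\sum_{t=1}^Tv_t(U)\quad\text{for all }T\ge0\text{ and all density matrices }U.\tag{7}$$

A rule is *second-order* if it contains a scalar move $(z,v_z)$ for every $z$ near zero, with $v_0=0$ and $v_z(1)=o(z)$. Nothing is assumed about its other moves.

Extending (5), call a move $\eta$-admissible if

$$\operatorname{tr}((\sigma-\rho)Z)-v(\rho)\le D(\rho\|\sigma)/\eta\quad\text{for all }\rho,\sigma\succ0.\tag{8}$$

The *price* $c(\mathcal A)\in[0,\infty]$ is the infimum of $1/\eta$ over those $\eta$ for which every move is $\eta$-admissible. This is the right side of (2).

**Theorem 3.1.** *If every move of $\mathcal A$ is $\eta$-admissible, then Algorithm 1 attains (7) with $R=\log(n)/\eta$, using corrections that depend only on the current move and its embedding. Hence $R_n(\mathcal A)\le c(\mathcal A)\log n$. If $\mathcal A$ is second-order, then, whether or not its price is finite,*

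$$\lim_{n\to\infty}\frac{R_n(\mathcal A)}{\log n}=c(\mathcal A).$$

*Proof of the upper bound.* For an $\eta$-admissible move, define

$$F(\rho)=\sup_{\sigma\succ0}\big\{\operatorname{tr}((\sigma-\rho)Z)-D(\rho\|\sigma)/\eta\big\}.$$

Since $D$ is jointly convex and homogeneous, $F$ is concave and homogeneous. By (8), $F\le v$, so some affine function lies between $F$ and $v$ on the positive definite cone. Letting $\rho\to0$ along a ray shows that its constant term is zero. Thus

$$F(\rho)\le\operatorname{tr}(\rho A)\le v(\rho)$$

for a symmetric $A$, and $(Z,A)$ is $\eta$-admissible. Compression does not increase $D$, so $(V_tZV_t^\top,V_tAV_t^\top)$ is $\eta$-admissible too. Apply Proposition 2.1 with $M_t=0$. □

**Plan for the lower bound.** The adversary plays losses with conditional mean zero, so every learner has expected loss zero. Alongside them it builds the comparator as the endpoint of a matrix martingale. In each round, a block of the martingale proportional to $\sigma$ may jump to the same multiple of $\rho$. This earns the numerator of (2) and spends the denominator, out of an entropy budget of $\log n$.

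There are two obstacles. First, each jump destroys the pattern of eigenvalues that it needs, and rebuilding the pattern directly would waste a constant fraction of the budget. We spread the mass evenly over many scales, so that jumps at one scale replenish the others. This spectrum is reminiscent of the embezzling states of van Dam & Hayden (2003). Second, the penalty is evaluated at the final comparator, where Jensen's inequality works against us. Random rotations within large eigenspaces will keep later jumps from disturbing earlier blocks.

There is nothing to prove if $c(\mathcal A)=0$, so fix $0<c'<c(\mathcal A)$.

**Lemma 3.2** (A fair lottery). *There are $h>0$, a $k\times k$ matrix $\sigma\succ0$, and a finitely valued random triple $(\tilde Z,\tilde v,\tilde\rho)$ such that:*

1. *$(\tilde Z,\tilde v)$ is a move of $\mathcal A$ embedded in $\mathbb R^k$.*
2. *All eigenvalues of $\sigma$ and $\tilde\rho$ are integer powers of $e^h$.*
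3. *$\mathbb E\tilde Z=0$ and $\mathbb E\tilde\rho=\sigma$.*
4. *The quantities $g=-\mathbb E[\operatorname{tr}(\tilde\rho\tilde Z)+\tilde v(\tilde\rho)]$ and $H=\mathbb E\,D(\tilde\rho\|\sigma)$ satisfy $g>c'H>0$.*

*Proof.* Choose a move and $\rho,\sigma\succ0$ with

$$g_0\overset{\text{def}}{=}\operatorname{tr}((\sigma-\rho)Z)-v(\rho)>c'D(\rho\|\sigma).$$

By continuity we may take $\rho\ne\sigma$. Convexity and $v(0)=0$ give

$$v(s\rho)\le s\,v(\rho)\qquad(0\le s\le1),\tag{9}$$

so we may also rescale both matrices to have $\|\sigma\|\le\frac12$.

Write $Z=\sum_{i=1}^k\lambda_iy_iy_i^\top$ in an eigenbasis, and let $p>0$ be small. With probability $p$, output $(Z,v,\rho)$. Otherwise, choose $i$ uniformly and output the scalar move $z_i=-pk\lambda_i/(1-p)$, embedded along $y_i$, together with $\rho'=(\sigma-p\rho)/(1-p)$.

Properties 1 and 3 hold. Since $\rho'=\sigma+O(p)$, inequality (9) bounds the scalar penalties above by $o(p)$. Therefore

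$$g\ge pg_0-o(p),\qquad H=pD(\rho\|\sigma)+O(p^2).$$

Fix $p$ small enough for property 4.

Finally, round the eigenvalues of $\sigma$ to powers of $e^h$, and add the resulting change to $\tilde\rho$. Then round each eigenvalue of $\tilde\rho$ at random to one of its two neighboring powers, preserving its mean. These steps preserve property 3 and move the matrices by $O(h)$, so property 4 survives for small $h$. □

We say that an eigenvalue $e^{hx}$ is at *level* $x$. The *mass* of a matrix at level $x$ is the sum of its eigenvalues at that level. Choose an integer $r\ge1$ such that all levels of $\sigma$ and $\tilde\rho$ lie in $[-r,r]$. Let $\nu(x)$ be the expected mass of $\tilde\rho$ at level $x$, minus that of $\sigma$. Because $\mathbb E\tilde\rho=\sigma$,

$$\sum_x\nu(x)=0,\qquad m\overset{\text{def}}{=}\sum_xx\,\nu(x)=\frac{\mathbb E\operatorname{tr}(\tilde\rho\log\tilde\rho)-\operatorname{tr}(\sigma\log\sigma)}{h}=\frac Hh>0.$$

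The next lemma gives a mass profile that the lottery moves up by one level, with help only near its two ends.

**Lemma 3.3** (A traveling profile). *For every $\delta\in(0,1)$ there are an integer $w$, a constant $C$, and functions $q,\varphi\ge0$ supported on the integers in $[-2r,w+2r]$, such that*

$$\sum_{j=0}^w\nu(x-j)+\varphi(x-1)-\varphi(x)=q(x-1)-q(x)\quad\text{for all }x.\tag{10}$$

*Moreover $q\ge m$ on that interval, $\varphi\le C=q(-2r)$, and $|q|\overset{\text{def}}{=}\sum_xq(x)\le m(w+1)/(1-\delta)$.*

*Proof.* Let $\mu(x)=\sum_{i>x}\nu(i)$. This function vanishes outside $[-r,r)$, sums to $m$, and satisfies $\nu(x)=\mu(x-1)-\mu(x)$.

Put $C=m+\sum_x|\mu(x)|$. Let $\varphi$ equal $C$ within distance $2r$ of $0$ or $w$, and zero elsewhere. Define

$$q(x)=\varphi(x)+\sum_{j=0}^w\mu(x-j).$$

Then (10) holds. The sum over $j$ equals $m$ for $2r<x<w-2r$, and it vanishes for $x<-r$ and for $x\ge w+r$. Near the ends, the choice of $C$ gives $q\ge m$. Lastly $|q|\le m(w+1)+C(8r+2)$, so any large $w$ works. □

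*Proof of the lower bound in Theorem 3.1.* Fix $\delta\in(0,\frac14)$, the objects of the two lemmas, and an integer $J\ge(\operatorname{tr}\sigma+C)/m$. Let $L$ be a large integer, and put $\tau=L^{-4}$ and $N=JL$. Implied constants may depend on everything fixed so far, but not on $L$.

**Step 1: two operations.** The adversary maintains a matrix $P\succeq0$ whose nonzero eigenvalues are powers of $e^h$.

- *Firing at position $j$.* Let $s=e^{hj}$. Choose an isometry $V$ that maps an eigenbasis of $\sigma$ to eigenvectors of $P$, with $V^\top PV=s\sigma$. Draw a fresh copy of the lottery and play one round with the move $(\tilde Z,\tilde v)$ embedded by $V$. Then add $sV(\tilde\rho-\sigma)V^\top$ to $P$. We call $s$ the *size* of the operation.
- *Promoting at level $x$.* Take an eigenvector at level $x$. Change its eigenvalue to $e^{h(x+1)}$ with probability $e^{-h}$, and to zero otherwise. No round is played. The size is $e^{hx}$.

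Under both operations $P$ is a martingale. In expectation, a firing adds mass $s\,\nu(x-j)$ to each level $x$, and a promotion moves mass $e^{hx}$ from level $x$ to level $x+1$.

**Step 2: the schedule.** For $a=0,\dots,N$, let $\lambda_a$ be the fractional part of $a/J$, and define

$$\ell_a=\Big\lfloor\frac{\log\tau}{h}\Big\rfloor-L+\Big\lfloor\frac aJ\Big\rfloor,\qquad\theta_a=\frac{1-\delta-\delta a/N}{|q|},$$

$$q_a(x)=(1-\lambda_a)\,q(x-\ell_a)+\lambda_a\,q(x-\ell_a-1).$$

The adversary works in sweeps $a=0,\dots,N-1$. It aims to keep the following invariant:

$$\text{before sweep }a,\text{ the mass of }P\text{ at each level }x\text{ is at least }\theta_aq_a(x).\tag{11}$$

Initially $P$ has $\lceil\theta_0q_0(x)e^{-hx}\rceil$ eigenvalues at level $x$. We reserve one further unit vector $u_0$ in its kernel, which is never used. This requires dimension $O(L^4e^{hL})$. The initial trace is at most $1-\delta+O(\tau)$. Every eigenvalue and every size that will occur is $O(\tau)$.

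Sweep $a$ starts by drawing a uniformly random orthonormal basis of each eigenspace of $P$ with nonzero eigenvalue. Using disjoint basis vectors, assigned in a fixed order, it then

- fires $\lfloor\theta_ae^{-hj}/J\rfloor$ times at each position $j\in[\ell_a,\ell_a+w]$, and
- promotes $\lfloor\theta_a\varphi(x-\ell_a)e^{-hx}/J\rfloor$ vectors at each level $x$.

Invariant (11) supplies enough vectors. At a level in $(\ell_a-2r,\ell_a+w+2r]$, the mass needed is at most

$$\theta_a(\operatorname{tr}\sigma+C)/J\le\theta_am\le\theta_aq_a(x).$$

At level $x=\ell_a-2r$ there are only promotions. They need mass at most $\theta_aC/J\le\theta_a(1-\lambda_a)C=\theta_aq_a(x)$. No other level is drawn on.

The adversary halts early if (11) fails between sweeps, or as soon as $\operatorname{tr}P>1-\delta/2$. For large $L$ the final matrix $P_{\rm end}$ has trace at most one. The comparator is

$$U=P_{\rm end}+(1-\operatorname{tr}P_{\rm end})\,u_0u_0^\top.$$

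**Step 3: early halting is unlikely.** Suppose (11) holds before sweep $a$. By (10), the expected mass at level $x$ after a complete sweep is at least $\theta_aq_{a+1}(x)-O(\tau)$. The operations are independent, have sizes $O(\tau)$, and have total size $O(1)$. Hence this mass has variance $O(\tau)$.

Only $O(1)$ levels have $q_{a+1}(x)>0$, and at each of them $q_{a+1}(x)\ge m/J$. The slack $(\theta_a-\theta_{a+1})q_{a+1}(x)$ is therefore $\Omega(1/L)$. By Chebyshev's inequality and a union bound, (11) ever fails with probability $O(N\tau L^2)=O(1/L)$.

The trace of $P$ is a martingale of total variance $O(N\tau)$. By Doob's inequality it causes a halt with probability $O(L^{-3})$.

Let $S$ be the total size of all firings. If there is no early halt, then

$$S\ge N(w+1)\big(\theta_N/J-O(\tau)\big)\ge(1-3\delta)L/m-o(1).$$

Since $m=H/h$,

$$\mathbb ES\ge(1-3\delta-o(1))\,hL/H.\tag{12}$$

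**Step 4: later sweeps barely disturb a block.** Let $u$ be a unit vector determined before some sweep begins. An operation in that sweep changes $u^\top Pu$ by a centered amount of magnitude $O\big(\sum_ye^{hx(y)}\langle u,y\rangle^2\big)$. The sum is over the at most $k$ basis vectors $y$ that the operation uses, and $x(y)$ is the level of $y$.

Let $n_x$ be the dimension of the eigenspace at level $x$, and let $u_x$ be the projection of $u$ onto it. By (11), each level drawn on has $n_x=\Omega(1/\tau)$. A uniformly random unit vector $y$ of this eigenspace satisfies $\mathbb E\langle u,y\rangle^4\le3\|u_x\|^4/n_x^2$. So the change in $u^\top Pu$ over the sweep has conditional variance at most

$$O(1)\sum_{x\text{ drawn on}}\frac{e^{2hx}\|u_x\|^4}{n_x}\le O(\tau)\,(u^\top Pu)^2.$$

Halting within the sweep only decreases this variance. Each sweep thus multiplies the second moment of the martingale $u^\top Pu$ by at most $1+O(\tau)$.

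Now condition on the history through a firing of size $s$ with isometry $V$. At that moment $V^\top PV=s\tilde\rho$. The rest of the same sweep acts on orthogonal vectors and leaves this block alone. For each unit $u$ in the range of $V$, all later sweeps together change $u^\top Pu$ with mean square at most

$$\big((1+O(\tau))^N-1\big)\,O(s^2)=O(s^2L^{-3}).$$

Polarization in the $k$-dimensional range of $V$ gives

$$\mathbb E\,\|V^\top UV-s\tilde\rho\|=O(sL^{-3/2}).\tag{13}$$

**Step 5: the regret.** Condition on the history just before the lottery is drawn in round $t$. This determines $s$, $V$ and $W_t$. The learner's expected loss is zero, because $\mathbb E\tilde Z=0$. The martingale property of $P$ gives

$$\mathbb E\operatorname{tr}(UZ_t)=s\,\mathbb E\operatorname{tr}(\tilde\rho\tilde Z).$$

The finitely many convex functions $\tilde v$ are Lipschitz on bounded sets. Hence (13) and (9) give

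$$\mathbb E\,v_t(U)\le\mathbb E\,\tilde v(s\tilde\rho)+O(sL^{-3/2})\le s\,\mathbb E\,\tilde v(\tilde\rho)+O(sL^{-3/2}).$$

The round therefore contributes at least $s(g-O(L^{-3/2}))$ to the expected penalized regret. The number of rounds is bounded, so we can sum over rounds and apply (12):

$$\mathbb E\Big[\mathrm{Regret}(U)-\sum_tv_t(U)\Big]\ge(g-o(1))\,\mathbb ES\ge(1-3\delta-o(1))\,c'hL.$$

For a given $n$, take the largest $L$ whose construction fits in dimension $n$. Then $hL\ge(1-o(1))\log n$, so $\liminf_nR_n/\log n\ge(1-3\delta)c'$. Let $\delta\to0$ and $c'\to c(\mathcal A)$. □

## 4. Characterizing the Corrections

Theorem 3.1 reduces the study of achievable bounds to the study of admissible pairs. These can be listed completely.

**Theorem 4.1.** *A pair $(Z,A)$ is $\eta$-admissible if and only if there are square matrices $(X_s)_{0\le s\le1}$, square-integrable with respect to $(1-s)\,ds$, such that*

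$$\eta Z\preceq\int_0^1\big(X_s+X_s^\top-(1-s)X_s^\top X_s\big)(1-s)\,ds,$$

$$\eta(Z+A)\succeq\int_0^1\big(X_s+X_s^\top+sX_sX_s^\top\big)(1-s)\,ds.$$

The proof, in Appendix B, dualizes a variational formula of the kind introduced by Pusz & Woronowicz (1978) and Kosaki (1986). To second order, the theorem says that every correction comes from splitting the loss into pieces and charging each piece partly by rows and partly by columns.

Golden–Thompson alone cannot produce all of these. The variational formula associated with it describes the smaller *measured* relative entropy (Berta et al., 2017). Theorem 3.1 shows that regret is governed by $D$ itself.

**Local norms.** Steinhardt & Liang close by suggesting that a local norm at the learner's iterate can be replaced by the same norm at the comparator, perhaps whenever the third derivative of the potential is controlled. The Hessian of $\operatorname{tr}\exp$ at $\log\rho$ is the Kubo–Mori norm

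$$\|Z\|_\rho^2\overset{\text{def}}{=}\int_0^1\operatorname{tr}(\rho^sZ\rho^{1-s}Z)\,ds=\sum_{i,j}\Lambda(\rho_i,\rho_j)Z_{ij}^2,$$

where the last expression uses an eigenbasis of $\rho$. It is continuous in $\rho\succeq0$ and is at most $\operatorname{tr}(\rho Z^2)$. For small losses, a convex penalty is achievable exactly when it dominates this norm.

**Theorem 4.2.**

*(a) If a rule of finite price $c$ contains $(tZ,t^2v)$ for all small $t>0$, then $\|Z\|_\rho^2\le2c\,v(\rho)$ for all $\rho\succeq0$.*

*(b) Given $c>0$ and $0<\eta<1/c$, there is $\epsilon>0$ with the following property. If $\|Z\|\le1$, $v\le1$ on density matrices, and $\|Z\|_\rho^2\le2c\,v(\rho)$ for all $\rho\succeq0$, then $(tZ,t^2v)$ is $\eta$-admissible for $|t|\le\epsilon$.*

The proof is in Appendix B. For diagonal matrices, $\|Z\|_\rho^2$ is linear in $\rho$ and can serve as its own penalty. In general it is only concave, and this defeats the suggested transfer. Lemma A.2 controls the third derivative, and shows that uncorrected matrix exponentiated gradient has regret at most $\log(n)/\eta+O(\eta)\sum_t\|Z_t\|_{W_t}^2$ when $\eta\|Z_t\|\le1$. Yet no algorithm has the corresponding bound at the comparator.

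**Corollary 4.3.** *Fix $\lambda,\epsilon>0$. Suppose that for each $n$ a learner guarantees*

$$\mathrm{Regret}(U)\le r_n+\lambda\sum_t\|Z_t\|_U^2$$

*for all $T$ and $U$, whenever $\|Z_t\|\le\epsilon$. Then $r_n/\log n\to\infty$.*

*Proof.* For $U=uu^\top$ we have $\|Z\|_U^2=(u^\top Zu)^2$. Consider the second-order rule consisting of the scalar pairs $(t,\lambda t^2)$ and the pairs

$$\big(t(e_1e_2^\top+e_2e_1^\top),\ 4\lambda t^2e_2e_2^\top\big),\qquad|t|\le\epsilon.$$

Every embedded pair satisfies $\lambda(u^\top Z_tu)^2\le u^\top A_tu$ for unit $u$. So the learner attains (7) for this rule with $R=r_n$, first for rank-one $U$ and then, by linearity, for all $U$.

If the price $c$ were finite, Theorem 4.2(a) at $\rho=\operatorname{diag}(1,y)$ would give $\Lambda(1,y)\le4c\lambda y$. This fails as $y\to0$. Now apply Theorem 3.1. □

**How far the square can be beaten.** The logarithmic discount of Proposition 2.3 is the largest possible.

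**Corollary 4.4.** *Suppose a second-order rule contains $(tZ,t^2A)$ for all small $t>0$, where $\|A\|\le1$, and that $R_n\le(c+o(1))\log n$. Then for every unit vector $u$,*

$$u^\top Z^2u\le4c\,a\log(e/a),\qquad a=u^\top Au.$$

*Proof.* By Theorem 3.1 the price is at most $c$. Taking $\rho=\sigma$ in (5) shows that $A\succeq0$.

Let $\rho=uu^\top+yu'u'^\top$, where $0<y\le1$ and $u'$ is the normalized component of $Zu$ orthogonal to $u$. If that component vanishes, take $u'=0$. Then

$$\|Z\|_\rho^2\ge\Lambda(1,y)\|Zu\|^2\ge\frac{\|Zu\|^2}{\log(e/y)},\qquad\operatorname{tr}(\rho A)\le a+y.$$

Apply Theorem 4.2(a) with $y=a$, or let $y\to0$ if $a=0$. □

## 5. Extension to Rectangular Matrices

The discount is most useful when one side of the loss has little variance, so that it can absorb a large charge.

**Setup.** The learner plays a $d_1\times d_2$ matrix of nuclear norm at most one. It pays the inner product of this matrix with a loss $G_t$, where $\|G_t\|\le1$. Regret is measured against the same nuclear norm ball. Let $d=d_1+d_2$.

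**Corollary 5.1.** *Suppose we are given $\alpha,\beta\ge2\log d$ with $\|\sum_tG_tG_t^\top\|\le\alpha$ and $\|\sum_tG_t^\top G_t\|\le\beta$. Then Algorithm 1 with correction (6) yields*

$$\mathrm{Regret}\le\sqrt{32\,\Lambda(\alpha,\beta)\log d}.\tag{14}$$

*Proof.* Set $Y_t=\begin{pmatrix}0&G_t\\0&0\end{pmatrix}$ and $Z_t=Y_t+Y_t^\top$. Play twice the upper right block of $W_t$. This matrix has nuclear norm at most one and loss $\operatorname{tr}(W_tZ_t)$. The best comparator has loss $-\|\sum_tG_t\|=\lambda_{\min}(\sum_tZ_t)$.

Write $\Lambda=\Lambda(\alpha,\beta)$ and take $\eta^2=\log(d)/(8\Lambda)$, which meets the hypothesis of Proposition 2.3. The two terms of (6) occupy different diagonal blocks, so $\sum_tA_t\preceq8\eta\Lambda I$. Now (1) gives (14). □

We always have $\Lambda(\alpha,\beta)\le\max(\alpha,\beta)$. If $\alpha\ge d^{\,\gamma}\beta$ for some $\gamma>0$, then (14) is at most $\sqrt{32\alpha/\gamma}$. This improves the bound of Foster et al. (2018) by a factor of order $\sqrt{\gamma\log d}$.

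**A martingale inequality.** If the $G_t$ are martingale differences that satisfy the hypotheses almost surely, the learner's expected loss is zero. So the right side of (14) also bounds $\mathbb E\|\sum_tG_t\|$. The standard bound for a Rademacher series is $\sqrt{2\max(\alpha,\beta)\log d}$ (Tropp, 2015).

**Optimality.** The logarithmic mean is the right quantity at every ratio of the variances.

**Proposition 5.2.** *Let $1\le j\le m/2$ and $N\ge1$ be integers. There is a random loss sequence with $d=\binom m{j-1}+\binom mj$, $\alpha=N(m-j+1)$ and $\beta=Nj$, on which every learner has expected regret $\Omega\big(\sqrt{\Lambda(\alpha,\beta)\log d}\big)$. The implied constant is universal.*

The proof is in Appendix B. Large $N$ puts these sequences in the range of Corollary 5.1.

## 6. Discussion

Corrections began as a way to explain one multiplicative update. In the matrix setting they account for every achievable bound of the form (7) with a logarithmic additive term, up to lower-order terms in $n$. Deciding whether a proposed bound is achievable reduces to checking the one-round inequality (8).

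Theorem 3.1 has three limits. It identifies only the leading term in $n$. It concerns penalties that add over rounds, so it does not address the cost of tuning $\eta$ online. Its lower bound uses both arbitrary embeddings and cheap scalar moves. In particular, the rectangular problem has a fixed block structure, which is why it needed a separate lower bound.

Nonconvex penalties remain open in general, although Corollary 4.3 rules out a natural one. It would also be interesting to know which other regularizers have a converse of this kind. Our proof relies on the homogeneity of relative entropy, which lets the adversary repeat a single violation at every scale.

## Appendix

Appendix A collects background on relative entropy. Appendix B contains the remaining proofs.

## A. Properties of Relative Entropy

**Convexity.** The function $D$ is nonnegative, homogeneous of degree one, and jointly convex (Lindblad, 1974). For symmetric $Z$ and $0<s<1$, the map $\rho\mapsto\operatorname{tr}(\rho^sZ\rho^{1-s}Z)$ is concave (Lieb, 1973).

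**Compression.** For an isometry $V$ we have $D(V^\top\rho V\|V^\top\sigma V)\le D(\rho\|\sigma)$. To see this, average $(\rho,\sigma)$ with its conjugate by the reflection $2VV^\top-I$, use joint convexity, and drop the complementary block.

**Gibbs principle.** For $\sigma\succ0$ and symmetric $\Delta$,

$$\operatorname{tr}\exp(\log\sigma+\Delta)-\operatorname{tr}\sigma=\max_{\rho\succ0}\{\operatorname{tr}(\rho\Delta)-D(\rho\|\sigma)\}.\tag{15}$$

**Golden–Thompson.** For symmetric $X,Y$ we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden, 1965; Thompson, 1965).

The next two lemmas are versions of known results. See Pusz & Woronowicz (1978) and Kosaki (1986) for the first, and Li & Cevher (2017) for estimates like the second. We prove them in the forms that we need.

**Lemma A.1.** *For $\rho,\sigma\succ0$,*

$$D(\rho\|\sigma)=\max_{(X_s)}\int_0^1\Big[2\operatorname{tr}((\sigma-\rho)X_s)-s\operatorname{tr}(\rho X_sX_s^\top)-(1-s)\operatorname{tr}(\sigma X_s^\top X_s)\Big](1-s)\,ds.$$

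*Proof.* Let $(x_i,a_i)$ and $(y_j,b_j)$ be the eigenpairs of $\rho$ and $\sigma$, and put $\xi_{ij}=a_i^\top X_sb_j$. The bracket equals

$$\sum_{i,j}\Big[2(y_j-x_i)\langle a_i,b_j\rangle\xi_{ij}-(sx_i+(1-s)y_j)\,\xi_{ij}^2\Big].$$

Its maximum is $\sum_{i,j}\langle a_i,b_j\rangle^2(x_i-y_j)^2/(sx_i+(1-s)y_j)$. By Taylor's formula,

$$\int_0^1\frac{(x-y)^2(1-s)}{sx+(1-s)y}\,ds=x\log\frac xy-x+y.$$

Summing with weights $\langle a_i,b_j\rangle^2$ gives $D(\rho\|\sigma)$. □

**Lemma A.2.** *For symmetric $\Delta$, the function $f(t)=\operatorname{tr}\exp(\log\sigma+t\Delta)$ satisfies $|f'''|\le\frac32\|\Delta\|f''$. Consequently,*

$$\operatorname{tr}\exp(\log\sigma+\Delta)\le\operatorname{tr}\sigma+\operatorname{tr}(\sigma\Delta)+\tfrac12e^{3\|\Delta\|/2}\|\Delta\|_\sigma^2.$$

*Proof.* Let $P=\exp(\log\sigma+t\Delta)$ and $\phi(s)=\operatorname{tr}(P^s\Delta P^{1-s}\Delta)\ge0$. Duhamel's formula gives

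$$f''=\int_0^1\phi(s)\,ds,\qquad f'''=2\iint_{a,b\ge0,\ a+b\le1}\operatorname{tr}(P^a\Delta P^b\Delta P^{1-a-b}\Delta)\,da\,db.$$

By cyclic symmetry, the double integral is three times its restriction to the region where the third exponent is largest. There $a,b\le\frac12$, and the integrand equals

$$\operatorname{tr}\big((P^{1/2-a}\Delta P^a)\,\Delta\,(P^b\Delta P^{1/2-b})\big).$$

By Cauchy–Schwarz its magnitude is at most $\|\Delta\|(\phi(2a)+\phi(2b))/2$. Integrating over $[0,\frac12]^2$ gives $\|\Delta\|f''/4$, which proves the first claim. The second follows from Grönwall's inequality and Taylor's formula. □

## B. Deferred Proofs

*Proof of Proposition 2.3.* Transposing $Y$ if necessary, assume $\alpha\ge\beta$. Write $Z=Y+Y^\top$ and $\Lambda=\Lambda(\alpha,\beta)$. Let

$$f(s)=\frac{\kappa}{s\alpha+(1-s)\beta},$$

with $\kappa$ chosen so that $\int_0^1f(s)(1-s)\,ds=2\eta$. Both factors in this integral are nonincreasing. Chebyshev's integral inequality therefore gives $2\eta\ge\frac12\int_0^1f=\kappa/(2\Lambda)$.

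Define $a=\int_0^1s(1-s)f^2\,ds$ and $b=\int_0^1(1-s)^2f^2\,ds$. Then

$$\alpha a+\beta b=2\eta\kappa\le8\eta^2\Lambda.$$

Put $Q=bY^\top Y$. Lemma A.1 with $X_s=f(s)Y$ gives

$$2\eta\operatorname{tr}((\sigma-\rho)Z)\le D(\rho\|\sigma)+a\operatorname{tr}(\rho YY^\top)+\operatorname{tr}(\sigma Q).$$

The hypothesis implies $0\preceq Q\preceq\frac12I$. So $(Q,Q)$ is $1$-admissible by Proposition 2.2, which means that $\operatorname{tr}(\sigma Q)\le D(\rho\|\sigma)+2\operatorname{tr}(\rho Q)$. Substituting and dividing by two,

$$\eta\operatorname{tr}((\sigma-\rho)Z)\le D(\rho\|\sigma)+\operatorname{tr}\Big(\rho\big(\tfrac a2YY^\top+bY^\top Y\big)\Big)\le D(\rho\|\sigma)+\eta\operatorname{tr}(\rho A).$$

This is (5). □

*Proof of Theorem 4.1.* Let $\mathcal C$ be the set of symmetric pairs $(P,Q)$ for which the two inequalities hold for some $(X_s)$, with $P$ in place of $\eta Z$ and $Q$ in place of $\eta(Z+A)$. By Lemma A.1,

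$$\max_{(P,Q)\in\mathcal C}\{\operatorname{tr}(\sigma P)-\operatorname{tr}(\rho Q)\}=D(\rho\|\sigma)\qquad(\rho,\sigma\succ0).\tag{16}$$

Membership in $\mathcal C$ therefore implies (5).

The set $\mathcal C$ is convex, because $X\mapsto\|Xu\|^2$ and $X\mapsto\|X^\top u\|^2$ are convex for every $u$. It is also closed. Indeed, its members satisfy

$$\operatorname{tr}(Q-P)\ge\int_0^1\|X_s\|_F^2\,(1-s)\,ds\ge0.\tag{17}$$

So the witnesses of a convergent sequence have a weakly convergent subsequence. The linear terms are weakly continuous and the quadratic terms are weakly lower semicontinuous, so the weak limit witnesses the limiting pair.

Suppose now that $(P_0,Q_0)=(\eta Z,\eta(Z+A))\notin\mathcal C$. Separation gives symmetric $\rho,\sigma$ with

$$\operatorname{tr}(\sigma P_0)-\operatorname{tr}(\rho Q_0)>\sup_{\mathcal C}\{\operatorname{tr}(\sigma P)-\operatorname{tr}(\rho Q)\}.$$

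Within $\mathcal C$ we may decrease $P$ and increase $Q$ freely, so $\rho,\sigma\succeq0$. By (17), adding $\epsilon I$ to both does not increase the right side. For small $\epsilon$ the strict inequality thus holds with $\rho,\sigma\succ0$. By (16), this contradicts (5). □

*Proof of Theorem 4.2.* (a) Fix $c'>c$ and $\rho\succ0$, and let $\sigma=\exp(\log\rho+tZ/c')$. As $t\to0$,

$$\operatorname{tr}((\sigma-\rho)tZ)=\frac{t^2}{c'}\|Z\|_\rho^2+O(t^3),\qquad D(\rho\|\sigma)=\frac{t^2}{2c'^2}\|Z\|_\rho^2+O(t^3).$$

Substituting into (8) with $\eta=1/c'$ gives $\|Z\|_\rho^2\le2c'v(\rho)$. Let $c'\to c$, and extend to singular $\rho$ by continuity.

(b) The map $\rho\mapsto\|Z\|_\rho^2/(2c)$ is homogeneous, and it is concave by Lieb's theorem. As in the upper bound of Theorem 3.1, there is a symmetric $A$ with

$$\|Z\|_\rho^2/(2c)\le\operatorname{tr}(\rho A)\le v(\rho).$$

In particular $0\preceq A\preceq I$, so $\|A\|_\sigma^2\le\operatorname{tr}(\sigma A^2)\le\operatorname{tr}(\sigma A)$.

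For $|t|\le\epsilon\le1$, apply Lemma A.2 with $\Delta=-\eta(tZ+t^2A)$:

$$\operatorname{tr}\exp(\log\sigma+\Delta)\le\operatorname{tr}(\sigma(I-\eta tZ))-\eta t^2\operatorname{tr}(\sigma A)\Big[1-\frac\eta2e^{3\eta\epsilon}\big(\sqrt{2c}+\epsilon\big)^2\Big].$$

Since $\eta c<1$, the bracket is positive for small $\epsilon$ depending only on $\eta$ and $c$. So $(tZ,t^2A)$ is $\eta$-admissible, and hence so is $(tZ,t^2v)$. □

*Proof of Proposition 5.2.* Index columns by the $j$-subsets of $\{1,\dots,m\}$ and rows by the $(j-1)$-subsets. Let $C_ie_S=e_{S\setminus\{i\}}$ if $i\in S$, and $C_ie_S=0$ otherwise. Then $\|C_i\|=1$ and

$$\sum_iC_iC_i^\top=(m-j+1)I,\qquad\sum_iC_i^\top C_i=jI.$$

Play each $C_i$ in $N$ rounds, with independent uniform signs. The variances are $\alpha$ and $\beta$, and the learner's expected loss is zero.

Let $\xi_i$ be the sum of the signs attached to $C_i$, and choose $\varepsilon_i\in\{\pm1\}$ with $\varepsilon_i\xi_i=|\xi_i|$. Take unit vectors $u$ and $u'$, indexed by rows and columns respectively, whose entries at $S$ are proportional to $\prod_{i\in S}\varepsilon_i$. Then

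$$u^\top C_iu'=\varepsilon_i\,\frac{\binom{m-1}{j-1}}{\sqrt{\binom m{j-1}\binom mj}}=\varepsilon_i\,\frac{\sqrt{j(m-j+1)}}{m}.$$

Since $\mathbb E|\xi_i|=\Omega(\sqrt N)$, the expected regret is

$$\mathbb E\Big\|\sum_i\xi_iC_i\Big\|=\Omega(\sqrt{\alpha j}).$$

Finally, $m/j\le2\alpha/\beta$, so $\log d=O(j\log(e\alpha/\beta))$. Also $\Lambda(\alpha,\beta)\le2\alpha/\log(e\alpha/\beta)$. Hence $\Lambda(\alpha,\beta)\log d=O(\alpha j)$, which proves the claim. □
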